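# Almost all acyclic directed graphs have an almost linear fast closure

Claude

*Autonomous unpublished manuscript*

**Keywords:** Independence models; Graphoid properties; Fast closure; Acyclic directed graphs; Random graphs; Polynomial delay

## Abstract

The fast closure of an independence model is the list of its maximal statements. We determine its largest and its typical size for the models represented by an acyclic directed graph (DAG) on $n$ nodes. The largest size is $2^{n-1}-1$. For all but a vanishing fraction of labelled DAGs, the size is $n\exp\big((1+o(1))(\ln\ln n)^2/\ln 2\big)=n^{1+o(1)}$, although the model has exponentially many statements. When arcs are drawn independently along a fixed ordering, with probability $p$ bounded away from 1, we find the asymptotic logarithm of the typical size whenever $np\to\infty$. The size passes from superpolynomial to polynomial when $p$ is of order $(\ln\ln n)^2/\ln n$. We also show that the fast closure of every DAG can be listed with polynomial delay and polynomial space.

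## 1. Introduction

An independence model on $n$ variables may contain exponentially many statements, so any computation with it depends on a compact representation. Studený [16,17] proposed keeping only its dominant statements. Baioletti, Busanello and Vantaggi [1] developed this idea for graphoids, calling the resulting set the *fast closure*. Once this set is available, one pass through it decides whether a given statement belongs to the model.

In [2] the same authors characterized, in terms of the fast closure, the models that have a DAG as a perfect map. The method is useful only if the fast closure is small and can be computed, and their experiments on random DAGs gave mixed evidence. With 40 nodes, the average size was about 48, 231 and 1787 for arc probabilities 0.8, 0.6 and 0.4. For arc probability 0.2, no computation with 30 or more nodes finished within the time limit. They also noted the lack of theoretical bounds comparing the fast closure with the complete closure.

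We determine when the fast closure of a DAG model is a compact representation. Let $\varphi(G)$ be its size for the DAG $G$.

- Every DAG on $n$ nodes satisfies $\varphi(G)\le 2^{n-1}-1$, with equality only when it has no arcs (Theorem 1).
- The fast closure of every DAG can be listed with polynomial delay and polynomial space (Theorem 2).
- Let $G$ be a random DAG with arc probability $p$, where $p$ is bounded away from 1 and $np$ exceeds a suitable constant. Put $\lambda=-\ln(1-p)$ and $\Lambda=\ln\ln(\lambda n)-\ln\ln\ln(\lambda n)$. With probability tending to 1,
$$\ln\varphi(G)=\ln n+\frac{\Lambda^2+O(\Lambda)}{\lambda}.$$
The same formula, with $p=1/2$, holds for a uniformly chosen labelled DAG (Theorem 3).

The last statement is the main result. It implies that almost every model with a perfect map has only $n^{1+o(1)}$ maximal statements. It also locates the transition to polynomial size: for $p=\gamma(\ln\ln n)^2/\ln n$ with $\gamma>0$ fixed, the typical size is $n^{1+1/\gamma+o(1)}$.

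Section 2 recalls the fast closure, and Section 3 describes it for a DAG. Sections 4 and 5 give the extremal bound and the algorithm. Section 6 treats random DAGs. Section 7 discusses related work and open questions.

## 2. Graphoids and fast closure

Let $S=[n]=\{1,\dots,n\}$ index the variables, with $n\ge1$. A *triple* $(A,B,C)$ consists of pairwise disjoint subsets of $S$, with $A$ and $B$ non-empty. It states that $A$ is independent of $B$ given $C$, and its *transpose* is $(B,A,C)$. An *independence model* is a set of triples. It is a *graphoid* if it is closed under symmetry, decomposition, weak union, contraction and intersection [10].

A triple $\theta_1=(A_1,B_1,C_1)$ is *g-included* in $\theta_2=(A_2,B_2,C_2)$ if it follows from $\theta_2$ by the first three rules. By [2, Proposition 1], this means that, after transposing $\theta_2$ if necessary,
$$A_1\subseteq A_2,\qquad B_1\subseteq B_2,\qquad C_2\subseteq C_1\subseteq A_2\cup B_2\cup C_2. \tag{1}$$

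A triple of a model is *maximal* if the only triples of the model that g-include it are itself and its transpose. The *fast closure* of a set $J$ of triples consists of the maximal triples of the graphoid generated by $J$, with one kept from each transposed pair.

## 3. Graphs and maximal triples

Let $G=(S,E)$ be a DAG. We number its nodes so that every arc goes from a smaller to a larger node. We write $pa$, $ch$ and $an$ for parents, children and ancestors, each node being its own ancestor. These operators extend to sets by taking unions. The *family* of $x$ is $fa(x)=\{x\}\cup pa(x)$. A set $X$ is *ancestral* if $an(X)=X$, and $G[X]$ is the subgraph it induces. The *moral graph* of a DAG joins two nodes when they lie in a common family.

Let $\mathcal I(G)$ be the set of d-separation triples of $G$. We use two classical facts.

- A triple $(A,B,C)$ belongs to $\mathcal I(G)$ if and only if $C$ separates $A$ from $B$ in the moral graph of $G[an(A\cup B\cup C)]$ [9].
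- The model $\mathcal I(G)$ is the graphoid generated by the *basic triples* $(\{x\},[x-1]\setminus pa(x),pa(x))$, omitting those whose second component is empty [10,21].

The *fast closure of $G$* is the fast closure of its basic triples. Its size is $\varphi(G)$.

We shall consider ordered pairs $(A,B)$ of possibly empty sets, called the *sides* of the pair. Pairs are ordered by inclusion of both sides.

**Definition 1.** A *split* of a DAG $H$ is a pair $(A,B)$ of sets of its nodes that is maximal subject to no family of $H$ meeting both $A$ and $B$. The number of splits is denoted by $\sigma(H)$.

Within $H$, put $N(D)=D\cup ch(D)$. This is the set of nodes whose family meets $D$. Put also $D^\perp=\{v:N(\{v\})\cap N(D)=\emptyset\}$. The splits are exactly the pairs with $B=A^\perp$ and $A=B^\perp$. They have the following properties.

**S1.** A split $(A,B)$ is determined by $N(A)$, and also by $N(B)$. For every $D$, the pair $(D^{\perp\perp},D^\perp)$ is a split, and $D\subseteq D^{\perp\perp}$.

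**S2.** If $(A,B)$ is a split of $H$, then $an(A\cup B)$ contains every node of $H$.

Property S1 holds because $\perp$ is defined by a symmetric relation. For S2, a node without children lies only in its own family. This family misses one of the sides, so by maximality the node belongs to the other.

**Definition 2.** The *support* of a pair $(A,B)$ in $G$ is $X=an(A\cup B)$. The pair is *admissible* if no family of $G[X]$ meets both sides. A *maximal pair* is a maximal admissible pair.

The sides of an admissible pair are disjoint, and every smaller pair is admissible.

**Lemma 1.** *A pair $(A,B)$ is a maximal pair with support $X$ if and only if $X$ is ancestral and the following conditions hold:*

**M1.** *$(A,B)$ is a split of $G[X]$;*

**M2.** *every $x\notin X$ with $pa(x)\subseteq X$ has a parent in $A$ and a parent in $B$.*

**Proof.** If $X$ is ancestral and M1 holds, then S2 shows that the pair is admissible with support $X$. So let $(A,B)$ be admissible with support $X$. It is maximal exactly when no single node can be added to a side while preserving admissibility.

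A node of $X$ can be added if and only if M1 fails. If M2 fails at $x$, say because $x$ has no parent in $B$, then $x$ can be added to $A$. Conversely, suppose that some $y\notin X$ can be added, and let $x$ be the smallest node of $an(y)\setminus X$. Then $pa(x)\subseteq X$ and $fa(x)$ does not meet both $A$ and $B$, so M2 fails. □

The proof of [2, Theorem 2] shows that, for a maximal triple $(A,B,C)$, the set $A\cup B\cup C$ is ancestral and none of its families meets both $A$ and $B$. The next proposition completes this to an exact description.

**Proposition 1.** *The maximal triples of $\mathcal I(G)$ are the triples*
$$\big(A,\;B,\;an(A\cup B)\setminus(A\cup B)\big),$$
*where $(A,B)$ is a maximal pair with non-empty sides. The total number of maximal pairs is $2\varphi(G)+2$.*

**Proof.** Let $(A,B,C)$ be a maximal triple and put $X=an(A\cup B\cup C)$. Delete $C$ from the moral graph of $G[X]$. Let $A'$ be the union of the components meeting $A$, and let $B'$ be the union of the others. Then $(A',B',C)\in\mathcal I(G)$ g-includes $(A,B,C)$. Hence $X=A\cup B\cup C$, and no family of $G[X]$ meets both $A$ and $B$.

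If M1 failed, a node of $C$ could be moved into a side. If M2 failed at $x$, then $x$ could be added to a side, with $X\cup\{x\}$ ancestral. Either operation would give a strictly larger triple of $\mathcal I(G)$. By Lemma 1, $(A,B)$ is a maximal pair with support $X$.

Conversely, let $(A,B)$ be a maximal pair with non-empty sides, and put $C=an(A\cup B)\setminus(A\cup B)$. The moral graph criterion gives $(A,B,C)\in\mathcal I(G)$. Suppose that (1) holds between this triple and $(A_2,B_2,C_2)\in\mathcal I(G)$. The same criterion shows that $(A_2,B_2)$ is admissible, so it equals $(A,B)$. Then (1) forces $C_2=C$.

The only maximal pairs with an empty side are $(S,\emptyset)$ and $(\emptyset,S)$. This gives the count. □

## 4. The largest fast closure

A maximal pair need not be determined by one of its sides, because the support may vary. Proposition 1 therefore gives only a bound of order $3^n$ directly. We show that one bit per node suffices to record both a side and the support.

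**Theorem 1.** *Every DAG $G$ on $n$ nodes satisfies $\varphi(G)\le2^{n-1}-1$. Equality holds if and only if $G$ has no arcs.*

**Proof.** Assign to a maximal pair $(A,B)$ with support $X$ the set
$$T=B\cup ch(S\setminus X).$$
We recover $X$ and $B$ from $T$ by scanning the nodes in increasing order. Suppose that membership in both sets is known for all nodes before $x$. There are four cases.

1. If $pa(x)\not\subseteq X$, then $x\notin X$, and hence $x\notin B$.
2. If $pa(x)\subseteq X$ and $x\in T$, then $x\in B\subseteq X$.
3. If $pa(x)\subseteq X$, $x\notin T$ and $x$ has no parent in $B$, then $x\in X\setminus B$ by M2.
4. If $pa(x)\subseteq X$, $x\notin T$ and $x$ has a parent in $B$, then $x\notin B$. Moreover, $x\notin X$ if and only if $ch(x)\subseteq T$.

Only the last equivalence needs proof. If $x\notin X$, then $ch(x)\subseteq T$ by definition. Suppose that $x\in X$. Since $x\notin B$, M1 gives a node $y\in X$ whose family contains $x$ and meets $A$. The family of $x$ meets $B$, so $y\ne x$ and $y$ is a child of $x$. Now $y\notin B$ because $fa(y)$ meets $A$, and $y\notin ch(S\setminus X)$ because $X$ is ancestral. Hence $y\notin T$, which proves the equivalence.

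By M1 and S1, the sets $X$ and $B$ determine $A$. The encoding is therefore injective, and $2\varphi(G)+2\le2^n$.

If $G$ has no arcs, all $2^n$ pairs $(A,S\setminus A)$ are maximal. Otherwise, let $x$ be the smallest node with a parent, and suppose that $T=S\setminus\{x\}$ encodes a maximal pair. The parents of $x$ have no parents, so they belong to $B$. Then M2 gives $x\in X$, whereas case 4 gives $x\notin X$. Thus the encoding is not surjective, and the inequality is strict. □

## 5. FC-DAG function

We now build the maximal pairs one node at a time, following the scheme that Tsukiyama et al. [18] introduced for maximal independent sets.

Let $\mathcal M_k$ be the set of maximal pairs of the subgraph induced by $[k]$. Take $(A,B)\in\mathcal M_{k-1}$ with support $X$, and put $P=pa(k)$. Its *candidates* are $(A,B)$ itself and, if $P\subseteq X$, the two pairs
$$(A\cup\{k\},\,B\setminus P),\qquad (A\setminus P,\,B\cup\{k\}).$$
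These two have support $X\cup\{k\}$. The *successors* of $(A,B)$ are its candidates that belong to $\mathcal M_k$.

**Proposition 2.** *For $2\le k\le n$, every member of $\mathcal M_{k-1}$ has a successor. Every member of $\mathcal M_k$ is a successor of exactly one member of $\mathcal M_{k-1}$.*

**Proof.** Let $(A,B)\in\mathcal M_{k-1}$ have support $X$. If it belongs to $\mathcal M_k$, it is its own successor. Otherwise some node can be added, and this node must be $k$. Say that $(A\cup\{k\},B)$ is admissible. No further node can be added, so this pair belongs to $\mathcal M_k$. Admissibility gives $P\cap B=\emptyset$. It also gives $P\subseteq X$: otherwise the smallest node of $an(P)\setminus X$ would have parents in both sides, by M2. Thus the pair is a successor.

Now let $(A,B)\in\mathcal M_k$ have support $X$. If $k\notin A\cup B$, the pair belongs to $\mathcal M_{k-1}$ and is a candidate only of itself. By symmetry, it remains to treat $k\in A$.

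Any predecessor has support $X'=X\setminus\{k\}$ and first side $A'=A\setminus\{k\}$. Its second side must then be $B'=(A')^\perp$, computed in $G[X']$. This proves uniqueness.

For existence, note that $P\subseteq X'$. The only family of $G[X]$ that is absent from $G[X']$ is $fa(k)$, which meets $A$ and misses $B$. Hence $B=B'\setminus P$. If $v\in X'$ shares no family of $G[X']$ with a node of $B'$, then it shares no family of $G[X]$ with a node of $B$, so $v\in A'$. Therefore $(A',B')$ is a split of $G[X']$. Condition M2 is inherited from $(A,B)$, since $B\subseteq B'$ and $k$ is not a parent of any smaller node. Thus $(A',B')\in\mathcal M_{k-1}$, and $(A,B)$ is its successor. □

**Algorithm 1: Fast closure of a DAG**

```
function FC-DAG(G)
    VISIT(1, {1}, ∅)
end function

function VISIT(k, A, B)
    if k < n then
        for all successors (A', B') of (A, B) in M_{k+1} do
            VISIT(k+1, A', B')
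        end for
    else if A ≠ ∅ and B ≠ ∅ then
        output (A, B, an(A ∪ B) \ (A ∪ B))
    end if
end function
```

**Theorem 2.** *Given a DAG $G=(S,E)$, FC-DAG lists its fast closure without repetitions, with delay $O(n(n+|E|))$ and working space $O(n^2)$.*

**Proof.** By Proposition 2, the successor relation defines two trees, rooted at $(\{1\},\emptyset)$ and $(\emptyset,\{1\})$. Their leaves are exactly the members of $\mathcal M_n$. Exchanging the sides exchanges the two trees. The first tree therefore contains one pair for each triple of the fast closure, and one leaf with an empty side.

A pair has at most three candidates. Each can be tested in time $O(n+|E|)$ by computing its support and checking M1 and M2. At most $2n$ moves in the tree separate consecutive leaves, and the stack holds $O(n)$ pairs. □

**Example 1.** The model of [2, Example 3] is represented by the arcs $2\to4$, $4\to1$, $5\to1$, $1\to3$ and $2\to3$. Keeping these labels and using the ordering $2,4,5,1,3$, FC-DAG visits the following pairs, written without braces.

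| Node added | Pairs visited |
|---|---|
| 2 | $(2,\emptyset)$ |
| 4 | $(24,\emptyset)$ |
| 5 | $(245,\emptyset),\ (24,5)$ |
| 1 | $(1245,\emptyset),\ (24,5),\ (2,15)$ |
| 3 | $(12345,\emptyset),\ (45,3),\ (24,5),\ (2,15),\ (23,5)$ |

The output is $(45,3,12)$, $(24,5,\emptyset)$, $(2,15,4)$ and $(23,5,14)$. Up to transposition, these are the four triples given in [2].

## 6. Fast closure of random DAGs

### 6.1. The main result

We consider two distributions for a random DAG $G_n$ on $[n]$.

- In the *binomial model* [3], each arc $i\to j$ with $i<j$ is present independently with probability $p$, which may depend on $n$.
- In the *uniform model*, all labelled DAGs on $[n]$ are equally likely. Here we set $p=1/2$.

Put
$$q=1-p,\qquad\lambda=-\ln q,\qquad L=\ln(\lambda n),\qquad\Lambda=\ln L-\ln\ln L.$$
An event holds *with high probability* (w.h.p.) if its probability tends to 1 as $n\to\infty$.

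**Theorem 3.** *For every $p_0\in[1/2,1)$ there are constants $d_0$ and $K$ with the following property. In the binomial model with $d_0/n\le p\le p_0$, and in the uniform model, w.h.p.*
$$n\exp\left(\frac{\Lambda^2-K\Lambda}{\lambda}\right)\le\varphi(G_n)\le n\exp\left(\frac{\Lambda^2+K\Lambda}{\lambda}\right).$$

The factor $n$ comes from the choice of the support. Within a support, one side of each split is essentially confined to the last $O(L/\lambda)$ nodes. Counting its possibilities there gives the term $\Lambda^2/\lambda$.

Throughout the proof, implied constants depend only on $p_0$, and all limits are uniform in $p$. By taking $d_0$ large, we may assume that $L$ exceeds any required constant. Put $\lambda_0=-\ln(1-p_0)$ and $c_0=\lambda_0+1$. Since $\lambda\le\lambda_0$ and $\ln n=L+\ln(1/\lambda)$, we have
$$1=O(1/\lambda),\qquad \ln n\le c_0L/\lambda,\qquad \tfrac12\ln L\le\Lambda\le\ln L. \tag{2}$$
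Moreover, $\Lambda/\lambda\to\infty$. Indeed, $\Lambda\to\infty$ when $\lambda\ge n^{-1/2}$, and otherwise $1/\lambda>\sqrt n$. We also use the standard inequality
$$\sum_{i\le x}\binom ri\le(er/x)^x\qquad(0<x\le r). \tag{3}$$

### 6.2. Two properties of the random models

In the uniform model, we renumber the nodes according to a topological ordering chosen uniformly at random. This does not affect $\varphi$. The next lemma lets us treat both models together. In the binomial case, $G_k$ has the same arc probability as $G_n$.

**Lemma 2.** *There is an absolute constant $\kappa\ge1$ for which both models have the following properties, for $1\le k\le n$.*

**R1.** *Partition $[k]$ into at most four intervals. The law of $G_k$ is pointwise at most $\kappa$ times a reference law. Under the reference law, the forward arcs between different intervals are present with probability $p$, independently of each other and of the arcs within the intervals.*

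**R2.** *If $f$ is a non-negative function on DAGs that is invariant under isomorphism, then*
$$\mathbb E\sum_{X\text{ ancestral},\ |X|=k}f(G_n[X])\le\kappa e^{2/\lambda}\,\mathbb Ef(G_k).$$

**Proof.** In the binomial model R1 is immediate. A set $X=\{x_1<\dots<x_k\}$ is ancestral with probability $q^{\sum_i(x_i-i)}$. This event is independent of $G_n[X]$, which is distributed as $G_k$. The sequence $(x_i-i)$ is non-decreasing and determines $X$. The sum of these probabilities is therefore at most the generating function of integer partitions:
$$\prod_{i\ge1}\frac1{1-q^i}=\exp\sum_{r\ge1}\frac1{r(e^{\lambda r}-1)}\le e^{\pi^2/(6\lambda)}.$$
This gives R2.

For the uniform model, let $a_k$ be the number of labelled DAGs on $k$ nodes, and put $b_k=a_k/(k!\,2^{\binom k2})$. Robinson [12] and Stanley [14] proved that $b_k\rho^k$ tends to a positive limit for a constant $\rho\approx1.488$. Hence there is a constant $\kappa$ such that
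$$b_{k_1}\cdots b_{k_r}\le\kappa\,b_{k_1+\dots+k_r}\qquad(r\le4).$$

Let $H$ be a DAG on $[k]$ whose arcs all point forward, and let $\tau(H)$ be its number of topological orderings. Exactly $k!$ choices of a labelled DAG and a topological ordering produce $H$ after renumbering. Thus
$$\Pr(G_k=H)=\frac{k!}{a_k\tau(H)}=\frac{2^{-\binom k2}}{b_k\tau(H)}.$$
Let the intervals have sizes $k_i$ and induce subgraphs $H_i$. Concatenating topological orderings gives $\tau(H)\ge\prod_i\tau(H_i)$. Consequently,
$$\Pr(G_k=H)\le\kappa\,2^{-\sum_{i<j}k_ik_j}\prod_i\Pr(G_{k_i}=H_i),$$
which is R1.

Finally, each DAG on a given $k$-set $X$ extends in $a_{n-k}2^{k(n-k)}$ ways to a labelled DAG on $[n]$ in which $X$ is ancestral. The left side of R2 therefore equals $(b_kb_{n-k}/b_n)\,\mathbb Ef(G_k)$. □

### 6.3. Upper bound

**Lemma 3.** *For every $k\le n$ there is an event $\mathcal E$ concerning $G_k$ such that*
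$$\Pr(\text{not }\mathcal E)\le2\kappa n^{-2}e^{-2/\lambda},\qquad \mathbb E\big[\sigma(G_k)\mathbf 1_{\mathcal E}\big]\le\exp\left(\frac{\Lambda^2+O(\Lambda)}\lambda\right).$$
*Here $L$ and $\Lambda$ are computed from $n$.*

**Proof.** Put $c=4c_0+6$ and
$$w=\lceil cL/\lambda\rceil,\qquad h=\lceil4cL^3/\lambda\rceil,\qquad m=\lceil4/\lambda\rceil,\qquad s=\lceil1/(\lambda L)\rceil.$$
Divide $[k]$ into consecutive intervals $U,V,W$. The last has size $|W|=\min(w,k)$, and the middle one has size $|V|=\min(h,k-|W|)$.

By (3) with $x=1/(\lambda L)$, at most $e^{2/\lambda}$ subsets of $[n]$ have fewer than $s$ elements. Hence at most $ne^{2/\lambda}$ have exactly $s$ elements. Define
$$\mathcal F=\{F\subseteq U\cup V:\ |F|\le m,\ |F\cap U|<s\}.$$
By (2) and (3),
$$|\mathcal F|\le e^{2/\lambda}(eh/m)^m=e^{O(\Lambda/\lambda)}. \tag{4}$$
In particular, $|\mathcal F|\le e^{L/\lambda}$ when $d_0$ is large.

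*Step 1: the event.* Let $\mathcal E$ be the conjunction of the following conditions.

(a) Any two disjoint $s$-subsets of $U$ have a common child in $V$, that is, some node of $V$ has a parent in each.

(b) Every $F\in\mathcal F$ of size $m$ has at least $w/2$ children in $W$.

Condition (a) is vacuous unless $|V|=h$, and (b) is vacuous unless $|W|=w$. Use the reference law for the intervals $U,V,W$.

A node of $V$ is a common child of two given disjoint $s$-subsets of $U$ with probability $(1-q^s)^2\ge1/(4L^2)$. So these sets violate (a) with probability at most $e^{-cL/\lambda}$. Since $q^m\le e^{-4}$, a given $F$ violates (b) with probability at most $2^we^{-2w}\le e^{-cL/\lambda}$. By (2), $e^{-cL/\lambda}\le n^{-4}e^{-6L/\lambda}$. Thus R1 gives
$$\Pr(\text{not }\mathcal E)\le\kappa\big(n^2e^{4/\lambda}+e^{L/\lambda}\big)n^{-4}e^{-6L/\lambda}\le2\kappa n^{-2}e^{-2/\lambda}.$$

*Step 2: the part of a side outside $W$.* Call $F\in\mathcal F$ *large* if $|F|=m$ and $|ch(F)\cap W|\ge w/2$. Let $\mathcal D$ consist of the members of $\mathcal F$ and, for every large $F$, all sets $D\subseteq(U\cup V)\setminus F$ with no child in $ch(F)\cap W$. The collection $\mathcal D$ depends only on the arcs from $U\cup V$ to $W$.

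On $\mathcal E$, every split $(A,B)$ has a side whose part outside $W$ belongs to $\mathcal D$. Indeed, by (a) one side, say $B$, has fewer than $s$ nodes in $U$. If $|B\setminus W|\le m$, then $B\setminus W\in\mathcal F$. Otherwise, any $m$-subset of $B\setminus W$ is large by (b), and it witnesses $A\setminus W\in\mathcal D$.

Suppose that the arcs from $U\cup V$ to $W$ are independent, each with probability $p$. Fix $F$ and reveal its arcs into $W$. If $F$ is large, each other node of $U\cup V$ has no child in $ch(F)\cap W$ with probability at most $q^{w/2}\le e^{-L}$, independently. The expected number of sets contributed by $F$ is at most $(1+e^{-L})^n\le e^{1/\lambda}$. Under any such law, (4) gives
$$\mathbb E|\mathcal D|\le e^{O(\Lambda/\lambda)}. \tag{5}$$

*Step 3: the part inside $W$.* Put $j=\lceil\Lambda/\lambda\rceil\le w$. A *code* is a pair $(D_0,Q)$ of subsets of $W$ of one of two kinds:

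- $|D_0|<j$ and $Q=\emptyset$;
- $|D_0|=j$ and every node of $Q$ is larger than $\max D_0$.

The code is *realized* if there is no arc from $D_0$ to $Q$. Let $Y$ be the number of realized codes.

For every $D\subseteq W$, we have $N(D)=N(D_0)\cup Q$ for some realized code. This is clear if $|D|<j$. Otherwise, take the $j$ smallest nodes of $D$ as $D_0$, and put $Q=N(D)\setminus N(D_0)$. Hence $N(D)$ takes at most $Y$ values as $D$ ranges over the subsets of $W$.

Since $N(A)=N(A\setminus W)\cup N(A\cap W)$, Step 2 and S1 imply
$$\sigma(G_k)\mathbf 1_{\mathcal E}\le2|\mathcal D|Y.$$

Fix a code. Apply R1 to the intervals $U\cup V$ and $W$, cutting $W$ after $\max D_0$ if $Q\ne\emptyset$. Under the reference law, the code is realized with probability $q^{j|Q|}$, independently of $\mathcal D$. Summing over the codes and using (3) and (5), we obtain
$$\mathbb E[|\mathcal D|Y]\le\kappa\,e^{O(\Lambda/\lambda)}(ew/j)^j(1+q^j)^w.$$
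Now $wq^j\le w(\ln L)/L=O(\Lambda/\lambda)$. Also $\ln(ew/j)\le\Lambda+O(1)$ and $j\le(\Lambda+\lambda_0)/\lambda$. These estimates give the stated bound. □

**Proof of the upper bound in Theorem 3.** By Lemma 1 and Proposition 1,
$$\varphi(G_n)\le\sum_X\sigma(G_n[X]),$$
where $X$ ranges over the non-empty ancestral sets. Put $R=n\exp((\Lambda^2+K\Lambda)/\lambda)$ and $f(H)=\min(\sigma(H)/R,1)$. If $\varphi(G_n)\ge R$, then $\sum_Xf(G_n[X])\ge1$. Markov's inequality, R2 and Lemma 3 give
$$\Pr(\varphi(G_n)\ge R)\le n\kappa e^{2/\lambda}\left(\frac{e^{(\Lambda^2+O(\Lambda))/\lambda}}R+2\kappa n^{-2}e^{-2/\lambda}\right).$$
For $K$ large enough this tends to zero, because $\Lambda/\lambda\to\infty$. □

### 6.4. Lower bound

**Lemma 4.** *Let $n/2\le k\le n$, and let $H$ be the subgraph of $G_n$ induced by $[k]$. With probability $1-o(1)$, uniformly in $k$, the graph $H$ has at least $\exp((\Lambda^2-O(\Lambda))/\lambda)$ splits with non-empty sides.*

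**Proof.** This time put
$$w=\lceil L/(8\lambda)\rceil,\qquad j=\lfloor(\Lambda-4)/\lambda\rfloor.$$
For $d_0$ large we have $w\le L/(4\lambda)\le n/8$ and $2/\lambda\le\Lambda/(2\lambda)\le j\le w$. Divide $[k]$ into consecutive intervals $U,V,W$ with $|V|=|W|=w$, so that $|U|\ge n/4$. The operators $N$ and $\perp$ refer to $H$.

Call a $j$-subset $D$ of $V$ *good* if $D^\perp\ne\emptyset$ and $|D^{\perp\perp}\cap V|\le2j$. We claim that each fixed $D$ is good with probability $1-o(1)$. By R1, it suffices to prove this under the reference law for $U,V,W$ and $[n]\setminus[k]$.

Condition on the arcs within these intervals, and reveal four disjoint groups of possible arcs in turn. Each count below is conditionally binomial. The stated bounds follow from Chebyshev's inequality, since $(\ln L)/\lambda$ and $j$ tend to infinity.

1. Reveal the arcs from $D$ to $W$, which determines $N(D)$. Put $Q=W\setminus N(D)$. Its mean size is $wq^j\ge6(\ln L)/\lambda$. So w.h.p. $|Q|\ge4(\ln L)/\lambda$.

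2. Reveal the arcs from $U$ to $N(D)$, which determines $P=U\cap D^\perp$. Since $|N(D)|\le2w$, the mean size of $P$ is at least $(n/4)e^{-L/2}=e^{L/2}/(4\lambda)\ge2(\ln L)/\lambda$. So w.h.p. $|P|\ge1/\lambda$.

3. Reveal the arcs from $P$ to $Q$, and put $Q'=Q\cap ch(P)$. Each node of $Q$ belongs to $Q'$ with probability at least $1-e^{-1}>1/2$. So w.h.p. $|Q'|\ge(\ln L)/\lambda$.

4. Reveal the arcs from $V\setminus D$ to $Q'$. A node of $V\setminus D$ has no child in $Q'$ with probability at most $1/L$. The mean number of such nodes is at most $w/L\le j/2$. So w.h.p. there are at most $j$.

We have $\emptyset\ne P\subseteq D^\perp$ and $Q'\subseteq N(D^\perp)$. No node of $D^{\perp\perp}$ has a child in $Q'$, and the claim follows.

By Markov's inequality, w.h.p. at least half of the $j$-subsets of $V$ are good. Each gives a split $(D^{\perp\perp},D^\perp)$ with non-empty sides. A split arises from at most $4^j$ good sets, because they all lie in one set of at most $2j$ nodes. Since $w/j\ge e^\Lambda/8$, the number of splits is at least
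$$\frac12\binom wj4^{-j}\ge\frac12\left(\frac{e^\Lambda}{32}\right)^j\ge\exp\left(\frac{\Lambda^2-O(\Lambda)}\lambda\right).\qquad\square$$

**Proof of the lower bound in Theorem 3.** Put $g=\lceil4p^{-2}\ln n\rceil$. Since $\lambda=O(p)$, (2) gives $g=O(L/\lambda^3)$, and hence $\ln g=O(\Lambda/\lambda)$.

Call *levels* those numbers among $n,n-g,n-2g,\dots$ that are at least $n/2$. There are at least $n/(2g)$ levels. By Lemma 4 and Markov's inequality, w.h.p. at least half of them satisfy the conclusion of that lemma.

W.h.p., for every level $k<n$, any two distinct nodes of $[k]$ have a common child in $[k+g]\setminus[k]$. Indeed, by R1 the probability of failure is at most $\kappa n^3(1-p^2)^g\le\kappa/n$.

Assume both events. Let $(A,B)$ be a split with non-empty sides of the subgraph induced by $[k]$, where $k$ is a level. By S2, it is admissible in $G_n$ with support $[k]$. Extend it to a maximal pair $(A',B')$ of $G_n$.

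The support of $(A',B')$ contains $[k]$, so maximality of the split gives
$$(A'\cap[k],\,B'\cap[k])=(A,B).$$
Different splits at one level therefore have different extensions.

Nor can $(A',B')$ extend a split at a higher level. Its support would then contain $[k+g]$, and hence a common child of a node of $A$ and a node of $B$. This would contradict admissibility.

All the extensions are thus distinct, and Proposition 1 gives
$$2\varphi(G_n)\ge\frac n{4g}\exp\left(\frac{\Lambda^2-O(\Lambda)}\lambda\right).$$
The factor $8g$ is absorbed by the error term. This completes the proof of Theorem 3. □

### 6.5. Consequences

**Corollary 1.** *All but a vanishing fraction of the labelled DAGs on $n$ nodes have a fast closure of size*
$$n\exp\left((1+o(1))\frac{(\ln\ln n)^2}{\ln2}\right)=n^{1+o(1)},$$
*which FC-DAG computes in time $n^{4+o(1)}$. The same size estimate holds for all but a vanishing fraction of the distinct models $\mathcal I(G)$.*

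**Proof.** The first assertion follows from Theorems 2 and 3. The number of distinct models is at least a positive constant times the number $a_n$ of labelled DAGs [15,13]. There are $o(a_n)$ exceptional DAGs, and so $o(a_n)$ exceptional models. □

**Corollary 2.** *In the binomial model with $p$ bounded away from 1, the following statements hold w.h.p.*

(i) *If $p>0$ is fixed, then $\varphi(G_n)=n\exp((1+o(1))(\ln\ln n)^2/\lambda)$.*

(ii) *Write $p=\gamma_n(\ln\ln n)^2/\ln n$. If $\gamma_n\to\gamma\in(0,\infty]$, then $\varphi(G_n)=n^{1+1/\gamma+o(1)}$. If $\gamma_n\to0$, then $\varphi(G_n)$ exceeds any fixed power of $n$.*

(iii) *If $p=d/n$ for a sufficiently large constant $d$, then*
$$\frac{\ln\varphi(G_n)}n=\frac{(\ln\ln d-\ln\ln\ln d)^2+O(\ln\ln d)}d.$$

**Proof.** We have $\Lambda\sim\ln\ln n$ when $p\ge(\ln n)^{-2}$, and $\lambda\sim p$ when $p\to0$. Substitution in Theorem 3 gives every assertion except the last part of (ii) for $p<(\ln n)^{-2}$.

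For that range, enlarge $d_0$ so that $\Lambda\ge K+1$ whenever $p\ge d_0/n$. If $d_0/n\le p<(\ln n)^{-2}$, Theorem 3 gives $\ln\varphi(G_n)\ge1/\lambda=\Omega((\ln n)^2)$.

If $p<d_0/n$, each node has no parents with probability bounded away from zero, independently. So w.h.p. there are $\Omega(n)$ such nodes. Every division of them into two sides is admissible, and different divisions extend to different maximal pairs. Hence $\varphi(G_n)\ge2^{\Omega(n)}$. □

We can now compare the fast closure with the complete closure.

**Proposition 3.** *In the uniform model, and in the binomial model with fixed $p\in(0,1)$, w.h.p. $|\mathcal I(G_n)|=3^{qn+o(n)}$. Consequently, w.h.p.*
$$\varphi(G_n)=(\ln|\mathcal I(G_n)|)^{1+o(1)}.$$

**Proof.** Apply R1 with a single node as one of the intervals. Chernoff's inequality shows that w.h.p. every node is non-adjacent to $qn+o(n)$ nodes. By (1), the basic triple of node $n$ then g-includes $3^{qn+o(n)}$ triples. This is the lower bound.

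Put $t=\lceil3(\ln n)/\lambda\rceil$. W.h.p., for every $k$, there is an arc between any $t$ nodes of $[k]$ and any $t$ nodes outside $[k]$. Indeed, the probability of failure is at most $\kappa n^{2t+1}q^{t^2}=o(1)$.

Any two disjoint sets of at least $2t$ nodes contain $t$-subsets lying on opposite sides of such a cut. So every maximal triple has a side with fewer than $2t$ nodes. Its other side consists of nodes non-adjacent to a fixed node, and thus $|A|+|B|\le qn+o(n)$. By (1), such a triple g-includes at most $2\cdot3^{|A|+|B|}$ triples. Summing over the $n^{1+o(1)}$ maximal triples gives the upper bound. □

## 7. Related works and conclusions

The closest earlier work is that of Studený [16,17] and of Baioletti, Busanello and Vantaggi [1,2]. Later authors have sought more economical representations through stable independence [6], elementary triples [11,5] and lattices [19]. To our knowledge, neither the largest nor the typical size of the fast closure of a DAG had been determined.

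Van der Zander, Liśkiewicz and Textor [20] list, with polynomial delay, the d-separators of two given sets. In Theorem 2 the separated sets also vary. Every minimal violation of admissibility involves at most three assignments of a node to a side. Proposition 1 and the results of Eiter and Gottlob [7] on hypergraphs of bounded rank would therefore give an output-polynomial algorithm. Proposition 2 strengthens this to polynomial delay and polynomial space.

Katz et al. [8] and Schmid and Sly [13] study Markov equivalence for random DAGs, which concerns how many graphs represent one model. Theorem 3 concerns the statements within the model. The counting in Step 3 of Lemma 3 adapts the classical first-moment argument for cliques in random graphs [4].

For DAG models, the fast closure can thus be computed in polynomial time per triple, and its size is almost linear for almost every model. It is exponentially large for random DAGs of bounded average degree, so sparsity of a graph does not make this representation small. This agrees qualitatively with the experiments in [2], although our estimates are asymptotic and do not predict the values observed for $n\le40$.

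Two questions remain. The first is whether the error term $O(\Lambda/\lambda)$ in Theorem 3 can be replaced by an explicit third term. The second is whether Theorems 1 and 2 extend to DAGs with hidden variables, with $n$ counting only the observed ones.
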